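# A SHORT PROOF OF THE CONVERGENCE RATE FOR BOUNDS UNDER CONTAMINATION WITH VERIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherman (2002, Theorem 10) states that the sample bounds in a contamination with verification model converge at rate $n^{-2/(d+4)}$, where $d$ is the number of continuous covariates. We give an elementary proof of this rate. Each bound is the zero of a function whose slopes lie between $-1$ and minus the verification probability. The estimation error is therefore comparable to a single local average, which Chebyshev's inequality controls. The comparison is two-sided, so it determines exactly when the rate holds under the original assumptions. It also shows that the theorem as printed omits a moment condition and a smoothness condition, and is false if either is left out. Sharpness of the bounds and a limit law follow from the same argument.

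## 1. Introduction

A sample often mixes draws from a distribution of interest with draws from some other source, and only some of the good draws can be verified as good. Horowitz and Manski (1995) bound features of the distribution of interest in contaminated samples, and Lambert and Tierney (1997) study samples with verification. Sherman (2002) gives sharp bounds on a conditional expectation in this setting. Each bound is the extreme value of a family of trimmed means, indexed by an unknown probability $p$. His main asymptotic result, Theorem 10, is a rate of convergence for the sample versions of these bounds.

Sherman proves that the whole family of sample trimmed means converges uniformly in $p$. Each is trimmed at an estimated quantile of an estimated order. The argument takes six lemmas and relies on the Euclidean classes of Pakes and Pollard (1989) and a maximal inequality of Sherman (1994). The proof below replaces all of this with two deterministic lemmas and Chebyshev's inequality. It uses no uniform convergence and no convergence of quantiles or distribution functions.

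One correction to the statement is unavoidable. The assumptions of Theorem 10 allow the outcome to have infinite variance, and they do not restrict how the verified mean varies with the covariates. Either feature can destroy the rate. We therefore prove a necessary and sufficient condition for the rate under the printed assumptions alone. We then verify it under second moment and smoothness conditions of the kind that the original proof uses tacitly. The estimators, the rate, and the range of $d$ are unchanged.

The ingredients are not new. Minimizing a ratio by finding a zero is the method of Dinkelbach (1967). Part (a) of our Lemma 1 is a special case of the bounds of DeRobertis and Hartigan (1981) for intervals of measures, and appears in disclosure theory as the minimum principle (Acharya, DeMarzo, and Kremer, 2011). Controlling the zero of a monotone estimating equation through its values at fixed points goes back at least to Huber (1964).

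The closest statistical work concerns other selection models. Yadlowsky, Namkoong, Basu, Duchi, and Tian (2022) characterize a bound on a conditional mean by a similar equation and derive rates for sieve estimators. Bücker (2026) uses a related characterization to construct cross-fitted estimators. Kallus, Mao, and Zhou (2019) study kernel estimators resembling Sherman's and prove consistency through uniform convergence. The verification model itself is developed further by Dominitz and Sherman (2004, 2006). We have not had access to the full texts of those two articles, and our comparisons are with the 2002 paper. Our contribution is the two-sided reduction of Sherman's estimators to one local average, and the proof and correction that result.

Section 2 sets out the model and assumptions. Section 3 characterizes the population bounds. Section 4 proves the rate and derives a limit law. Section 5 gives the counterexamples, and Section 6 summarizes. An appendix, not needed for the main proof, examines the added conditions.

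## 2. Mixture Models with Verification

We observe $(Y,X,V)$, where $Y=Y_1Z+Y_0(1-Z)$ and $X\in\mathbb R^d$, $d\ge0$. The binary variable $Z$ indicates a draw from the distribution of interest, and the binary variable $V$ indicates verification. Write $\mathbb P_z$ and $\mathbb E_z$ for probability and expectation given $X=z$. Fix a point $x$ and a nondecreasing function $M:\mathbb R\to\mathbb R$. The target is $\mathbb E_xM(Y_1)$. Put $W=M(Y)$, and identify events with their indicators.

Let $v_z=\mathbb P_z\{V=1\}$ and $v=v_x$. The model is defined by three conditions.

**A1.** $v>0$.

**A2.** $\mathbb P_x\{Z=1\mid V=1\}=1$.

**A3.** $\mathbb E_xM(Y_1)=\mathbb E_x[M(Y_1)\mid Z=1]$.

Let $H_z$ be the distribution function of $Y$ given $V=0$ and $X=z$. As in Sherman's treatment of this model, $v<1$ and the $H_z$ are continuous. Let $h_z$ be the derivative of $H_z$ and $Q_z(t)=\inf\{y:H_z(y)\ge t\}$ its quantile function. Let $f$ be the density of $X$, $\mathcal N_x$ an open convex neighborhood of $x$, and $a_n$ a bandwidth. Call a function of $z$ *smooth* if its first and second partial derivatives exist and are bounded on $\mathcal N_x$. Sherman's assumptions are the following.

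**D0.** The $n$ observations are iid draws from a model obeying A1–A3.

**D1.** The support of $H_x$ is an interval.

**D2.** $H_x$ has a continuous derivative on that interval.

**D3.** $\mathbb E_x|W|<\infty$.

**D4.** $f$ is positive on $\mathcal N_x$.

**D5.** $f(z)$ and $v_z$ are smooth.

**D6.** $H_z(y)$ is smooth.

**D7.** $h_z(y)$ and $Q_z(t)$ are smooth.

**D8.** $a_n$ is proportional to $n^{-1/(d+4)}$.

We shall say explicitly when we use either of two further conditions.

**D9.** $\mathbb E_zW^2$ is bounded on $\mathcal N_x$.

**D10.** $\mathbb E_z[W\mid V=1]$ is smooth, and so is $\mathbb E_z[W\{Y\le y\}\mid V=0]$ for each fixed $y\le\infty$.

When $d=0$ there is no conditioning on $X$, conditions D4–D8 and D10 are void, and D9 means $\mathbb EW^2<\infty$.

Conditions like D9 and D10 enter Sherman's proof at the third term of his inequality (17). There a variance bound and a second order Taylor expansion are needed for averages of $M(Y_i)$.

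## 3. Sharp Bounds

For $p\in[v,1]$, put $\pi(p)=(1-p)v/[p(1-v)]$ and

$$
\begin{aligned}
L(p)&=p\,\mathbb E_x[W\mid V=1]+(1-p)\,\mathbb E_x[W\mid Y\le Q_x(\pi(p)),\,V=0],\\
U(p)&=p\,\mathbb E_x[W\mid V=1]+(1-p)\,\mathbb E_x[W\mid Y> Q_x(1-\pi(p)),\,V=0].
\end{aligned}
$$

The second terms are zero at $p=1$. The bounds, which Sherman denotes by $\lambda_4(x)$ and $u_4(x)$, are

$$\lambda=\inf_{p\in[v,1]}L(p),\qquad u=\sup_{p\in[v,1]}U(p).$$

For real $t$, define

$$\psi_t=V(W-t)+(1-V)\min(W-t,0),\qquad A_t=\{V=1\text{ or }W<t\}.$$

Define $\phi_t$ like $\psi_t$, with max in place of min. Replacing $Y$ by $-Y$ and $M(y)$ by $-M(-y)$ turns $W$ into $-W$, $\psi_t$ into $-\phi_{-t}$, and $\lambda$ into $-u$. This reflection carries results about lower bounds over to upper bounds.

The first lemma will be applied both to the population and to the sample. We write $Pg$ for the expectation of $g$ under $P$.

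**LEMMA 1.** *Let $P$ be a probability measure with $P|W|<\infty$ and $PV>0$. Then $t\mapsto P\psi_t$ has a unique zero $\theta=\theta(P)$, and:*

*(a) $P[W\mid A]\ge\theta$ for every event $A\supseteq\{V=1\}$, with equality for $A=A_\theta$;*

*(b) $|P\psi_t|\le|\theta-t|\le|P\psi_t|/PV$ for every real $t$.*

PROOF. For $s<t$,

$$V(t-s)\le\psi_s-\psi_t\le t-s.$$

So all difference quotients of $t\mapsto P\psi_t$ lie in $[-1,-PV]$. This gives the unique zero and (b).

If $A\supseteq\{V=1\}$, then $(W-\theta)A\ge\psi_\theta$ pointwise, with equality for $A=A_\theta$. Take expectations and divide by $PA$ to get (a). □

**THEOREM 1.** *Under A1–A3 and D3, $\lambda=\theta(\mathbb P_x)$, and*

$$\mathbb E_x\psi_\lambda=0=\mathbb E_x\phi_u.\tag{1}$$

PROOF. Let $\theta=\theta(\mathbb P_x)$ and $B_p=\{V=1\text{ or }Y\le Q_x(\pi(p))\}$. Since $H_x$ is continuous, $\mathbb P_xB_p=v+(1-v)\pi(p)=v/p$. Hence $\mathbb P_x\{V=1\mid B_p\}=p$, and Lemma 1(a) gives

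$$L(p)=\mathbb E_x[W\mid B_p]\ge\theta.$$

Since $\pi$ maps $[v,1]$ onto $[0,1]$, we can choose $p$ with $\pi(p)=\mathbb P_x\{W<\theta\mid V=0\}$. The sets $\{y:M(y)<\theta\}$ and $\{y:y\le Q_x(\pi(p))\}$ then have the same probability under $H_x$. They are nested because $M$ is nondecreasing. So $B_p=A_\theta$ almost surely, and $L(p)=\theta$. Reflection gives the statement about $u$. □

REMARK 1. Sharpness of the bounds, which is Sherman's Theorem 4, also follows. By A3, $\mathbb E_xM(Y_1)=\mathbb E_x[W\mid Z=1]$. By A2 and Lemma 1(a), this lies in $[\lambda,u]$.

Conversely, given the law of $(Y,V)$, toss an independent coin with success probability $\alpha$. Let $Z=\{V=1\text{ or }W>u\}$ on a success and $Z=A_\lambda$ otherwise. Put $Y_0=Y$. Let $Y_1$ equal $Y$ when $Z=1$, and an independent draw from the law of $Y$ given $Z=1$ when $Z=0$. Then A1–A3 hold, and $\mathbb E_xM(Y_1)$ moves continuously from $\lambda$ to $u$ as $\alpha$ runs from 0 to 1.

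## 4. Estimation and Asymptotics

Section 4.1 relates the sample bounds to Lemma 1. Section 4.2 completes the proof of the rate. Section 4.3 derives a limit law.

### 4.1 The Sample Bounds

Let $K=\{|X-x|\le a_n\}$, with $K=1$ when $d=0$. Call the observations with $K_i=1$ the *window*. Suppose it contains $n_x$ observations, of which $n_1$ are verified and $n_0$ are not. Let $\hat P$ be its empirical distribution, and let $\hat Q$ be the quantile function of its unverified $Y_i$. Put $\hat v=n_1/n_x$ and $\hat\pi(p)=(1-p)\hat v/[p(1-\hat v)]$. With sums taken over the window, define

$$
\begin{aligned}
\hat L(p)&=\frac p{n_1}\sum W_iV_i+\frac{1-p}{n_0\hat\pi(p)}\sum W_i(1-V_i)\{Y_i\le\hat Q(\hat\pi(p))\},\\
\hat U(p)&=\frac p{n_1}\sum W_iV_i+\frac{1-p}{n_0\hat\pi(p)}\sum W_i(1-V_i)\{Y_i>\hat Q(1-\hat\pi(p))\}.
\end{aligned}
$$

Again the second terms are zero at $p=1$. Sherman's estimators are

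$$\hat\lambda=\inf_{p\in[\hat v,1]}\hat L(p),\qquad \hat u=\sup_{p\in[\hat v,1]}\hat U(p).$$

They may be defined arbitrarily when $n_1=0$, an event whose probability will tend to zero. Since the $H_z$ are continuous, the unverified $Y_i$ in the window are almost surely distinct.

The next lemma says that $\hat\lambda$ equals $\hat\theta=\theta(\hat P)$ up to rounding.

**LEMMA 2.** *If $n_1\ge1$ and the unverified $Y_i$ in the window are distinct, then $|\hat\lambda-\hat\theta|\le|\hat\theta|/n_1$. The same holds for $\hat u$ and the zero of $t\mapsto\hat P\phi_t$.*

PROOF. For $0\le k\le n_0$, let $m_k$ be the mean of $W_i$ over the verified observations together with the $k$ unverified observations having the smallest $Y_i$. The event $A_{\hat\theta}$ selects a set of this form, so Lemma 1(a) gives $\hat\theta=\min_km_k$.

Put $s=n_0\hat\pi(p)$, which ranges over $[0,n_0]$. Then $p=n_1/(n_1+s)$, so both sums in $\hat L(p)$ have coefficient $1/(n_1+s)$. Thus

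$$\hat L(p)=\frac{n_1+k}{n_1+s}\,m_k,\qquad k=\lceil s\rceil.$$

The factor multiplying $m_k$ is positive, lies within $1/n_1$ of one, and equals one when $s$ is an integer. Therefore $\hat\theta-|\hat\theta|/n_1\le\hat\lambda\le\hat\theta$.

The formula for $\hat U(p)$ is the same, using the $k=\lfloor s\rfloor$ largest unverified observations. The factor has the same three properties, so the reflected argument applies. □

### 4.2 The Rate of Convergence

Write $r_n=n^{-2/(d+4)}$. Observe that $\psi_\lambda$ is a fixed function of one observation, involving no estimated quantity.

**THEOREM 2.** *Suppose D0–D8 hold.*

*(i) $\hat\lambda-\lambda=O_p(r_n)$ if and only if $\hat P\psi_\lambda=O_p(r_n)$.*

*(ii) Under D9, $\hat\lambda-\lambda=O_p(r_n)$ if and only if $\mathbb E[\psi_\lambda\mid K=1]=O(r_n)$.*

*(iii) Under D9 and D10, $\hat\lambda-\lambda=O_p(n^{-2/(d+4)})$.*

*All three statements hold with $\hat u,u,\phi_u$ in place of $\hat\lambda,\lambda,\psi_\lambda$.*

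PROOF. By D4, D5, and D8, the binomial count $n_x$ has mean of exact order $na_n^d\asymp r_n^{-2}$, so $1/n_x=O_p(r_n^2)$. (When $d=0$, $n_x=n=r_n^{-2}$.) Given $K_1,\dots,K_n$, the observations in the window are iid from the law given $K=1$. Chebyshev's inequality therefore gives

$$\hat Pg=\mathbb E[g\mid K=1]+O_p(r_n)\quad\text{whenever }\ \mathbb E[g^2\mid K=1]=O(1).\tag{2}$$

Take $g=V$. Since $v_z$ is continuous, $\hat v\to v>0$ in probability, and so $1/n_1=O_p(r_n^2)$.

(i) Lemma 1(b), with $P=\hat P$ and $t=\lambda$, gives

$$|\hat P\psi_\lambda|\le|\hat\theta-\lambda|\le|\hat P\psi_\lambda|/\hat v.\tag{3}$$

By Lemma 2, if either $\hat\theta$ or $\hat\lambda$ is $O_p(1)$, then both are, and they differ by $O_p(r_n^2)$. Together with (3), this proves (i).

(ii) Since $|\psi_\lambda|\le|W|+|\lambda|$, D9 allows $g=\psi_\lambda$ in (2). Now apply (i).

(iii) Let $G(z)=\mathbb E_z\psi_\lambda$. By (1), $G(x)=0$, which settles the case $d=0$. For $d\ge1$, let $y^*=\sup\{y:M(y)<\lambda\}\in[-\infty,\infty]$. Then

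$$G(z)=v_z\big(\mathbb E_z[W\mid V=1]-\lambda\big)+(1-v_z)\big(\mathbb E_z[W\{Y\le y^*\}\mid V=0]-\lambda H_z(y^*)\big).$$

By D5, D6, D10, and $G(x)=0$, there is a vector $b$ with $G(z)f(z)=b'(z-x)+O(|z-x|^2)$. The linear term integrates to zero over $|z-x|\le a_n$. Hence

$$\mathbb E[\psi_\lambda\mid K=1]=\frac{\int_{|z-x|\le a_n}G(z)f(z)\,dz}{\int_{|z-x|\le a_n}f(z)\,dz}=O(a_n^2)=O(r_n),$$

and (ii) applies.

The upper bound is handled by reflection and the second assertion of Lemma 2. □

REMARK 2. Part (iii) is the conclusion of Sherman's Theorem 10. Part (i) adds no assumption to his, and covers every case in which that conclusion is true. The added conditions can be made more precise in the leading cases.

- When $d=0$, the only addition is $\mathbb EW^2<\infty$. Lemma 1A in the appendix shows that it is necessary.
- When $M$ is bounded or is the identity, as for probabilities and means, Lemma 2A shows that D6 and D7 can replace the second half of D10. The only additions are then D9 and smoothness of the verified mean. Section 5 shows that neither can be deleted.

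REMARK 3. The proof of Theorem 2 uses continuity of the $H_z$, but makes no other use of D1, D2, or D7. In particular, the unverified outcomes need not have a density or a connected support.

### 4.3 The Limiting Distribution

Let $\rho_-=\mathbb P_xA_\lambda$ and $\rho_+=\mathbb P_x\{V=1\text{ or }W\le\lambda\}$. Both are at least $v$. Define $J(s)=s/\rho_+$ for $s\ge0$ and $J(s)=s/\rho_-$ for $s<0$.

**THEOREM 3.** *Under D0–D10, $\hat\lambda-\lambda=J(\hat P\psi_\lambda)+o_p(r_n)$. In particular, when $d=0$, $\sqrt n(\hat\lambda-\lambda)$ converges in distribution to $J(N)$, where $N$ is normal with mean zero and variance $\mathbb E\psi_\lambda^2$.*

PROOF. Since $\psi_s-\psi_t=\int_s^tA_w\,dw$ and $\hat P\psi_{\hat\theta}=0$,

$$\hat P\psi_\lambda=\int_\lambda^{\hat\theta}\hat PA_w\,dw.$$

Fix $\epsilon>0$. By the proof of Theorem 2, $\hat\theta-\lambda=O_p(r_n)$, so $|\hat\theta-\lambda|<\epsilon$ with probability tending to one. On this event, if $\hat\theta>\lambda$, the integrand lies between $\hat P\{V=1\text{ or }W\le\lambda\}$ and $\hat PA_{\lambda+\epsilon}$. If $\hat\theta<\lambda$, it lies between $\hat PA_{\lambda-\epsilon}$ and $\hat PA_\lambda$.

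Each of these four events has $\mathbb P_z$-probability $v_z+(1-v_z)H_z(y)$ for some fixed $y\in[-\infty,\infty]$, and this is continuous in $z$. By (2), their frequencies converge in probability to their $\mathbb P_x$-probabilities. As $\epsilon\downarrow0$, $\mathbb P_xA_{\lambda\pm\epsilon}\to\rho_\pm$. Thus $\hat\theta-\lambda=J(\hat P\psi_\lambda)+o_p(r_n)$, and Lemma 2 lets us replace $\hat\theta$ by $\hat\lambda$. The last assertion follows from (1) and the central limit theorem. □

REMARK 4. The limit is normal if $\mathbb P\{V=0,W=\lambda\}=0$. An atom at the bound puts a kink in $J$, as happens for sample expectiles (Holzmann and Klar, 2016). Sherman (2002) leaves the limit law open. We recall that Dominitz and Sherman (2006) obtain asymptotic normality results, and we claim no priority for the normal case.

## 5. Two Examples

These examples show that D0–D8 alone do not imply the rate. In both, $Z=1$, $Y_0=Y_1=Y$, and $M(y)=y$. The indicator $V$ is a fair coin independent of $X$. Given $V=0$ and $X$, the outcome is uniform on $[1,2]$. The verified outcomes will have mean zero at $x$. With a bandwidth as in D8, conditions D0–D8 then hold. Also $\mathbb E_x\psi_0=0$, so $\lambda=0$ and $\psi_\lambda=VY$.

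*Heavy tails.* Let $d=0$, and let the verified outcomes have a symmetric stable law of index $3/2$. Then D10 is void and D9 fails. Given $n_1$, the average $\hat P\psi_\lambda$ is distributed as $n_1^{2/3}/n$ times one such stable variable. It has exact order $n^{-1/3}$. By Theorem 2(i), $\hat\lambda-\lambda$ is not $O_p(n^{-1/2})$.

*A kink in the verified mean.* Let $d=1$ and $x=0$, let $X$ be uniform on $(-1,1)$, and let $Y=|X|$ when $V=1$. Then D9 and the second half of D10 hold. However, for large $n$, $\mathbb E[\psi_\lambda\mid K=1]=a_n/4$, which has exact order $n^{-1/5}$. By Theorem 2(ii), $\hat\lambda-\lambda$ is not $O_p(n^{-2/5})$.

## 6. Summary

Each contamination with verification bound solves a monotone equation, and verification keeps the slope of that equation away from zero. Up to rounding, the sample bound solves the sample equation. Inequality (3) then reduces its error to one local average. This yields Sherman's rate without empirical process theory and identifies the conditions missing from the original statement.

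## APPENDIX

**LEMMA 1A.** *Let $d=0$ and suppose D0–D3 hold. If $\hat\lambda-\lambda$ and $\hat u-u$ are both $O_p(n^{-1/2})$, then $\mathbb EW^2<\infty$.*

PROOF. We use the classical argument for the converse of the central limit theorem. Let $\xi=\psi_\lambda$ have characteristic function $\chi$, and let $\xi'$ be an independent copy. By Theorem 2(i), the sequence $n^{-1/2}\sum_i\xi_i$ is tight. So there is $\tau>0$ with $|\chi(\tau/\sqrt n)|^{2n}\ge1/2$ for all $n$. It follows that

$$n\,\mathbb E\big[1-\cos\big(\tau(\xi-\xi')/\sqrt n\big)\big]=n\big(1-|\chi(\tau/\sqrt n)|^2\big)\le\log2.$$

Fatou's lemma gives $\mathbb E(\xi-\xi')^2<\infty$, and so $\mathbb E\psi_\lambda^2<\infty$. Likewise $\mathbb E\phi_u^2<\infty$. Finally, $\lambda+\psi_\lambda\le W\le u+\phi_u$. □

In the next lemma, the derivative bounds in D6 and D7 are read as uniform in $y$ and $t\in(0,1)$, as in Sherman's uniform convergence arguments.

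**LEMMA 2A.** *If $M$ is bounded or $M(y)=y$, then Theorem 2(iii) holds with D10 replaced by smoothness of $\mathbb E_z[W\mid V=1]$ alone.*

PROOF. Let $T(z)=\mathbb E_z[\max(\lambda-W,0)\mid V=0]$, so that

$$G(z)=v_z\big(\mathbb E_z[W\mid V=1]-\lambda\big)-(1-v_z)T(z).$$

The proof of Theorem 2(iii) goes through provided $T(z)$ is an affine function of $z$ plus $O(|z-x|^2)$.

If $M$ is bounded, then

$$T(z)=\int_{\inf M}^{\lambda}H_z(y_w)\,dw,\qquad y_w=\sup\{y:M(y)<w\}.$$

The range of integration is bounded, so we may integrate the Taylor expansion supplied by D6.

If $M(y)=y$, then

$$T(z)=\int_0^{H_x(\lambda)}[\lambda-Q_z(t)]\,dt+\int_{H_x(\lambda)}^{H_z(\lambda)}[\lambda-Q_z(t)]\,dt.$$

The first integral has the required form by D3 and D7. The range of the second has length $O(|z-x|)$ by D6. For $t$ inside that range, $\lambda$ lies between $Q_x(t)$ and $Q_z(t)$, so the integrand is $O(|z-x|)$ by D7. The second integral is therefore $O(|z-x|^2)$. Reflection covers the upper bound. □
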